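# The Game of Two Cars with a Dominant Evader: the Exact Barrier and the Limits of the Hard Turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isaacs' planar game of two cars is considered with the miss distance as the payoff. We call the evader dominant if its speed and its maximal lateral acceleration are both at least those of the pursuer. For every dominant evader and every capture radius, we solve the game of kind. The evader can escape if and only if a single hard turn, to the left or to the right, followed by straight motion escapes. Otherwise, the pursuer wins by keeping its heading a fixed function of the evader's heading. The value is given by an explicit finite-dimensional formula, and its level sets are the barriers. The dominance condition is sharp for this formula. Against a slower pursuer with greater lateral acceleration, there are states in which both hard turns can be hit exactly while a feint escapes. Against any strictly slower pursuer, a hard turn suffices again once the capture radius is large enough.

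## 1 Introduction

The game of two cars (GTC) goes back to R. Isaacs [1]. Two vehicles with constant speeds and bounded turn rates move in the plane, and the pursuer tries to come within a distance $\ell$ of the evader. The game of kind asks for the states from which this can be forced, and for the barrier that bounds them. One line of research concerns a superior pursuer. E. Cockayne [2] showed that point capture is possible from every state exactly when the pursuer is faster and has at least the evader's lateral acceleration. Related criteria are due to G.T. Rublein [3] and to P. Borówko and W. Rzymowski [4]. J.V. Breakwell and A.W. Merz [5] computed the least radius that permits capture from every state. A. Chaudhari and D. Chakraborty [6] studied a superior pursuer and a distant evader by means of reachable sets.

Collision avoidance leads to the opposite range of parameters. L. Meier [7] constructed capture regions for a slower pursuer with the same turn radius. T.L. Vincent et al. [8, 9] described the barrier for a superior evader, and T. Miloh and S.D. Sharma [10] treated ships. R. Bera et al. [11] computed barriers and singular surfaces over a wide range of parameters. A survey is given in [12]. The best understood case is that of two identical cars. It was analyzed by Merz [13] and became a benchmark for Hamilton–Jacobi solvers through the work of I. Mitchell [14]. M. Buzikov and A. Galyaev [15] determined analytically, for all capture radii, which parts of the semipermeable surfaces form its barrier. They proposed the barrier of the general GTC as the next problem.

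Barriers are usually built by integrating necessary conditions backward from the target and discarding redundant parts. One must then show that the assembled surface can be held against every control of the opponent, including along its edges. To our knowledge, this has not been done on an open set of parameters with a superior evader. Nor has it been determined when a hard turn is really the best escape.

This paper settles the first question for every dominant evader, and shows that dominance is the exact condition for the resulting formula.

1. For a dominant evader, the optimal miss distance is the larger of two one-player values, one for each hard turn (Theorem 4.1). In these problems the pursuer needs at most one switch. Except in overtaking geometries, the value reduces to a maximum over a single angle (Theorem 4.2). Optimal strategies on the barrier are explicit (Proposition 5.1).
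2. The two-turn formula holds at all states if and only if the evader is dominant (Corollary 6.1). If the pursuer is slower but has greater lateral acceleration, then for small capture radii some states can be saved by a feint and by neither hard turn (Theorem 6.1).
3. If the pursuer is strictly slower, feints are unnecessary for all sufficiently large capture radii, whatever its turn rate (Theorem 6.2).

Several tools are known. We use the collision cone of the velocity obstacle method [16]. The principle that a sufficiently fast and maneuverable vehicle can stay outside this cone underlies safety results such as [17]. The pursuer's paths in Theorem 4.2 are those that bound the reachable set of a car, as found by Cockayne and G.W.C. Hall [18]. Formula (11) is in the spirit of the programmed maximin of N.N. Krasovskii and A.I. Subbotin [19]. The main new step is Lemma 4.1, which combines the pursuer's answers to the two hard turns into one strategy that defeats every control.

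Section 2 states the problem, and Section 3 studies the relative velocity. Section 4 determines the value and the barrier. Section 5 gives the optimal controls. Section 6 treats evaders that are not dominant, and Section 7 concludes.

## 2 Problem formulation

We identify the plane with $\mathbb C$ and write $x\cdot y=\operatorname{Re}(\bar xy)$ and $x_+=\max(x,0)$. The letter $n$ always denotes a unit vector, and $\ell>0$. The evader's speed and minimal turn radius are taken as units. With the headings $e=\exp(i\theta_E)$ and $p=\exp(i\theta_P)$, the equations of motion are

$$
\dot x_E=e,\qquad \dot\theta_E=v,\qquad \dot x_P=\gamma p,\qquad \dot\theta_P=\omega u. \tag{1}
$$

Here $\gamma,\omega>0$, and the controls $u,v$ are measurable with values in $[-1,1]$. The maximal lateral accelerations are $1$ and $\gamma\omega$. The evader is *dominant* if

$$
\gamma\le1,\qquad \gamma\omega\le1. \tag{D}
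$$

This allows the pursuer to have the higher turn rate and the smaller turn radius. Identical cars correspond to $\gamma=\omega=1$.

Put $r=x_E-x_P$, $q=\dot r=e-\gamma p$ and $\theta=\theta_E-\theta_P$. The state is $z=(r,\theta_E,\theta_P)$, which is three-dimensional modulo rotations. The evader maximizes and the pursuer minimizes

$$
J=\inf_{t\ge0}|r(t)|.
$$

A strategy is a nonanticipative map from the opponent's controls to one's own. Let $V(z)$ be the supremum of the values of $J$ that the evader can ensure.

Suppose a player goes straight for a time $h$ and then executes the output of its strategy with delay $h$. At every instant, its position changes by at most $2h$ times its speed. A delayed strategy generates a play against any strategy of the opponent. Hence $V(z)\le\ell$ whenever the pursuer can ensure $J\le\ell$, and it does not matter who observes the other's current control.

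The *capture set* is $\mathcal W_\ell=\{z:|r|\ge\ell,\ V(z)\le\ell\}$. The *barrier* $\mathcal B_\ell$ is its boundary in the region $|r|>\ell$.

A *hard turn* is a control $v\equiv a$ with $a\in\{-1,+1\}$. The maneuver $S_a^\ell$ uses $v=a$ until $e\cdot r\ge\ell$, and $v=0$ afterwards. It is *safe* at $z$ if it keeps $|r|>\ell$ forever against every $u$. If $\gamma\le1$, then

$$
e\cdot q=1-\gamma\cos\theta>0\quad\text{whenever }q\ne0. \tag{2}
$$

In that case, once the straight part begins with $|r|>\ell$, this inequality persists.

Finally, a player *steers to* $n$ if it turns at full rate, the shorter way, until its heading is $n$, and then goes straight. This maximizes the $n$-component of its position at all times simultaneously.

## 3 Relative velocity

Where $q\neq0$, write

$$
q=|q|\tau,\qquad \tau=\exp(i\chi),\qquad \nu=i\tau,\qquad r=-L\tau+m\nu .
$$

If both players went straight, $L$ would be the signed distance to the closest approach and $m$ the signed miss. Differentiation gives

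$$
|q|\dot\chi=v\,\tau\cdot e-\omega u\,\gamma\,\tau\cdot p,\qquad \dot m=L\dot\chi,\qquad \dot L=-|q|-m\dot\chi. \tag{3}
$$

For $\gamma\le1$, inequality (2) lets us choose $\chi$ with $|\chi-\theta_E|<\pi/2$, and we do so.

**Lemma 3.1** *Assume (D). If $n\cdot q\ge0$ at some instant and the evader steers to $n$ from then on, then $n\cdot q\ge0$ at all later times.*

*Proof.* The inequality means that $\arccos(n\cdot e)\le\arccos(\gamma\,n\cdot p)$. The left side decreases at unit rate until it vanishes. The function $\psi\mapsto\arccos(\gamma\cos\psi)$ is $\gamma$-Lipschitz, so the right side changes at a rate of at most $\gamma\omega\le1$. ∎

**Lemma 3.2** *Assume (D) and $v\equiv a$. Then $a\dot\chi\ge0$ almost everywhere on $\{q\ne0\}$. In particular, $am$ is nondecreasing while $r\cdot q<0$.*

*Proof.* Since $\nu\cdot q=0$, we can put $c=\nu\cdot e=\gamma\,\nu\cdot p$. Then

$$
\omega\gamma|\tau\cdot p|=\gamma\omega\sqrt{1-c^2/\gamma^2}\le\sqrt{1-c^2}=\tau\cdot e,
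$$

and (3) gives both claims. ∎

The players are *on a collision course* if $z$ belongs to

$$
\mathcal K_\ell=\{|r|>\ell,\ |r+\lambda q|\le\ell\text{ for some }\lambda>0\}=\{|r|>\ell,\ q\ne0,\ L>0,\ |m|\le\ell\}.
$$

For $|r|>\ell$ we have

$$
z\in\mathcal K_\ell\iff n\cdot q<0\ \text{ for every } n \text{ with } n\cdot r>\ell. \tag{4}
$$

The forward implication is immediate. If $z\notin\mathcal K_\ell$, the right side fails for $n=r/|r|$ or for one of $n=\pm\nu$.

**Lemma 3.3** *For any parameters and controls, let $t>0$, $z(s)\in\mathcal K_\ell$ for $0\le s<t$, and $|r(t)|>\ell$. If $n\cdot r(t)\ge\ell$, then $n\cdot q\le0$ on $[0,t]$.*

*Proof.* On $[0,t)$ we have $q=\kappa(y-r)$ with $|y|\le\ell$ and $\kappa>0$. The range decreases, so $\kappa\le C=(1+\gamma)/(|r(t)|-\ell)$. The function $f=n\cdot r-\ell$ satisfies $\dot f\le-\kappa f$. Where $f<0$, this gives $\dot f\le C|f|$, so a negative value of $f$ would remain negative up to time $t$. Hence $f\ge0$, and therefore $\dot f\le0$. ∎

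Suppose that $z(s)\in\mathcal K_\ell$ on $[0,t]$, and take $n=r(t)/|r(t)|$. Lemma 3.3 and (4) give $n\cdot q<0$ on $[0,t]$. Thus $\chi$ varies by less than $\pi$. For $\gamma\le1$, it follows that *a hard turn can remain in $\mathcal K_\ell$ for a time of at most $2\pi$.*

## 4 Barrier

### 4.1 Capture by a heading map

An *$a$-plan of level $\ell$* at $z$ consists of a control $u_a$ and a time $T_a>0$ such that, against $v\equiv a$, the state lies in $\mathcal K_\ell$ on $[0,T_a)$ and $|r(T_a)|=\ell$.

Given a plan for each $a$, let $I=[-T_{-1},T_{+1}]$. For $\varphi=at\in I$ with $t\ge0$, denote by $G(\varphi)$, $\Gamma(\varphi)$ and $Q(\varphi)$ the values of $\theta_P$, $r$ and $q$ at time $t$ of the $a$-plan. Against an arbitrary $v$, let the pursuer use the *heading map*

$$
\theta_P(t)=G(\varphi(t)),\qquad \varphi(t)=\theta_E(t)-\theta_E(0), \tag{5}
$$

until $\varphi$ reaches an end of $I$. Afterwards it may go straight. This is an admissible strategy, because $G$ is $\omega$-Lipschitz and $|\dot\varphi|\le1$.

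Under (5) we have $q(t)=Q(\varphi(t))$. Choose $a$ with $a\varphi(t)\ge0$. Then

$$
\Gamma(\varphi(t))-r(0)=a\int_0^{\varphi(t)}Q(\varphi)\,d\varphi=\int_0^t av\,q\,ds,
$$

and therefore

$$
r(t)=\Gamma(\varphi(t))+\int_0^t(1-av)\,q\,ds. \tag{6}
$$

The weight $1-av$ is nonnegative. Any hesitation or reversal by the evader thus only adds displacement along relative velocities that have already occurred.

**Lemma 4.1** *For any $\gamma,\omega$, suppose that plans of level $\ell$ exist at $z$ for both values of $a$. Then strategy (5) ensures $J\le\ell$.*

*Proof.* Suppose that some $v$ gives $J>\ell$, and fix $\ell'\in(\ell,J)$. Let $t_1>0$ be the first time at which $\varphi\in\partial I$ or the ray $\{r+\lambda q:\lambda\ge0\}$ misses the open disc of radius $\ell'$ centered at the origin. Before $t_1$ the state lies in $\mathcal K_{\ell'}$.

Assume that $t_1<\infty$. Choose $n$ with $n\cdot r(t_1)\ge\ell'$. If $\varphi(t_1)\notin\partial I$, we separate the ray from the disc and obtain $n\cdot q(t_1)\ge0$ as well. Lemma 3.3 gives $n\cdot q\le0$ on $[0,t_1]$, so (6) yields

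$$
n\cdot\Gamma(\varphi(t_1))\ge n\cdot r(t_1)>\ell. \tag{7}
$$

At an end of $I$, this contradicts $|\Gamma|=\ell$. At an interior point, the state of the plan lies in $\mathcal K_\ell$. Then (4) gives $n\cdot q(t_1)=n\cdot Q(\varphi(t_1))<0$, which is again a contradiction.

Hence $t_1=\infty$. The argument for (7), applied at any time $t$ with $n=r(t)/|r(t)|$, gives $|\Gamma(\varphi(t))|\ge J$. So $\varphi$ stays in a compact subset of the interior of $I$, where $|Q|\ge q_0>0$. Consequently,

$$
\frac{d|r|}{dt}=-|q|\frac{L}{|r|}\le-q_0\sqrt{1-(\ell'/J)^2}
$$

for all $t$, which is impossible. ∎

### 4.2 The value and its level sets

Fix $v\equiv a$ and a control $u$. Let $t^*\in[0,\infty]$ be the first time at which $r\cdot q\ge0$. Let $\rho_a(z;u)$ be the range $|r(t^*)|$ at this first closest approach, understood as a limit if $t^*=\infty$. Put

$$
\rho_a(z)=\inf_u\rho_a(z;u).
$$

**Lemma 4.2** *Assume (D). Let $z\in\mathcal K_\ell$ and $\rho=\rho_a(z;u)$.*

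*(a) If $\rho\le\ell$, then $u$, stopped when $|r|$ first equals $\ell$, is an $a$-plan of level $\ell$.*

*(b) If $\rho>\ell$, then $t^*\le2\pi$, and $n=r(t^*)/\rho$ satisfies $n\cdot q\le0$ on $[0,t^*]$. If the evader continues the same turn from $t^*$ until $e=n$ and then goes straight, then $n\cdot r\ge\rho$ for all $t\ge0$.*

*Proof.* By Lemma 3.2, $am$ is nondecreasing on $[0,t^*)$. It starts from at least $-\ell$ and is bounded by $|r|$. Hence $-\ell\le am\le\rho$ on this interval.

In case (a), the state remains in $\mathcal K_\ell$ as long as $|r|>\ell$. This cannot last longer than $2\pi$.

In case (b), the state lies in $\mathcal K_\rho$ on $[0,t^*)$, so $t^*\le2\pi$. Apply Lemma 3.3 to the direction $r(t)/|r(t)|$ and let $t\to t^*$. This gives $n\cdot q\le0$ on $[0,t^*]$. Also, $n\cdot q(t^*)=0$.

By Lemma 3.1, it remains to show that $n=\exp(ia\lambda)e(t^*)$ for some $\lambda\in[0,\pi]$. By symmetry, take $a=+1$. If $q(t^*)\ne0$, then $n=\nu(t^*)$, and the claim follows from $\tau\cdot e>0$. If $q(t^*)=0$, then $\gamma=1$ and $\omega\le1$. Lift $\theta$ to $(0,2\pi)$ on $[0,t^*)$. It is nondecreasing, so it tends to $2\pi$. Thus $\tau=\exp(i(\pi-\theta)/2)\,e$ tends to $-ie$, and $L>0$ gives $n\cdot(ie)\ge0$ in the limit. ∎

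**Theorem 4.1** *Assume (D). At every state,*

$$
V(z)=\max\{\rho_{-1}(z),\rho_{+1}(z)\}, \tag{8}
$$

*and the pursuer can ensure $J\le\ell$ for every $\ell>V(z)$. If $V(z)>\ell$, then one of the maneuvers $S^\ell_{-1}$, $S^\ell_{+1}$ is safe.*

*Proof.* Let the evader use $v=a$ until $t^*$ and then steer to $r(t^*)/|r(t^*)|$. By Lemma 3.1, this ensures $J\ge\rho_a(z)$ whenever $\rho_a(z)>0$. Hence $V\ge\max_a\rho_a$.

Next,

$$
\max_a\rho_a(z)\le\ell<|r|\quad\Longrightarrow\quad z\in\mathcal K_\ell. \tag{9}
$$

Indeed, $r\cdot q<0$, since otherwise $\rho_a=|r|$. Moreover, $am(0)\le\rho_a(z)$ for both $a$ by Lemma 3.2.

If $\max_a\rho_a<\ell<|r|$, then (9) and Lemma 4.2(a) provide both plans. By Lemma 4.1, the pursuer ensures $J\le\ell$. For $\ell\ge|r|$ this is trivial. This proves (8) and the claim about the pursuer.

Now let $V(z)>\ell$. We claim that for some $a$ the evader has a strategy of the following kind. It turns with $v=a$ up to a heading $n$, possibly depending on $u$, then goes straight, and $n\cdot r>\ell$ holds for all $t\ge0$. For $z\notin\mathcal K_\ell$, this follows from (4) and Lemma 3.1. For $z\in\mathcal K_\ell$, it follows from (8) and Lemma 4.2(b). The maneuver $S_a^\ell$ ends its turn no later than this strategy does, so it is safe. ∎

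**Proposition 4.1** *Assume (D). The function $V$ is continuous and satisfies*

$$
|r|-4\pi\le V(z)\le|r|,\qquad V(\lambda r,\theta_E,\theta_P)\ge\lambda V(r,\theta_E,\theta_P)\quad(\lambda\ge1).
$$

*Consequently, $\mathcal B_\ell=\{z:|r|>\ell,\ V(z)=\ell\}$. For fixed headings, each ray from the pursuer meets $\mathcal B_\ell$ at most once.*

*Proof.* By translation invariance, $V$ is $1$-Lipschitz in $r$. A change of $\theta_P(0)$ by $\varepsilon$ can be imitated by a preliminary turn of duration $|\varepsilon|/\omega$. This displaces the pursuer by at most $2\gamma|\varepsilon|/\omega$ at all times. Together with rotational invariance, these facts give continuity.

The lower bound holds because a plan lasts at most $2\pi$ and $|q|\le2$. The upper bound is trivial.

For the scaling inequality, take $\ell<V(z)$ and use the last strategy from the proof of Theorem 4.1. If the initial vector $r(0)$ is replaced by $\lambda r(0)$ and the controls are unchanged, then $n\cdot r(t)$ increases by $(\lambda-1)\,n\cdot r(0)\ge(\lambda-1)\ell$. The statements about $\mathcal B_\ell$ follow from this inequality and continuity. ∎

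### 4.3 Explicit form of the barrier

Let $\mathcal U_1$ consist of the controls equal to $b$ on $[0,\sigma)$ and to $b'$ afterwards, where

$$
b\in\{-1,+1\},\qquad b'\in\{0,-b\},\qquad \sigma\in[0,2\pi].
$$

Put $E(k,t)=(\exp(ikt)-1)/(ik)$, with $E(0,t)=t$. For $u\in\mathcal U_1$ and $v\equiv a$,

$$
r(t)=r(0)+e(0)E(a,t)-\gamma p(0)\Big[E\big(b\omega,\min(t,\sigma)\big)+\exp(ib\omega\sigma)\,E\big(b'\omega,(t-\sigma)_+\big)\Big].
$$

**Lemma 4.3** *Assume (D) and $\gamma<1$. If $V(z)\le\ell<|r|$, then for each $a$ there is an $a$-plan of level $\ell$ with control in $\mathcal U_1$.*

*Proof.* By symmetry, take $a=+1$. By (8) and (9), $z\in\mathcal K_\ell$. Consider the pairs $(u,t)$ such that

$$
|r(t)|\le\ell,\qquad \chi(t)-\chi(0)\le\pi .
$$

For these, $t\le2\pi$. Since $\gamma<1$, the difference $\chi-\theta_E$ is a continuous function of the headings. By the Arzelà–Ascoli theorem, plans of levels decreasing to $\ell$ have a limit of this kind. For the same reason, there is such a pair $(u,T)$ with the least $T$. Then $|r|>\ell$ on $[0,T)$ and $|r(T)|=\ell$.

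This pair is a plan. If the state left $\mathcal K_\ell$ before $T$, Lemma 3.2 would give a time $s<T$ with $m(s)>\ell$. We would have $\nu(s)\cdot q\ge0$ on $[s,T]$, and hence $|r(T)|>\ell$.

Put $n=r(T)/\ell$. Passing to the limit in Lemma 3.3 gives $n\cdot q\le0$ on $[0,T]$. If $\chi(T)-\chi(0)=\pi$, then $n\cdot q(0)=0$, while $n\cdot q<0$ at some intermediate times. So $n\cdot r(0)>\ell$, contrary to (4). Thus $\chi(T)-\chi(0)<\pi$, and the minimality of $T$ implies:

(∗) *No control whose heading at time $T$ is sufficiently close to $p(T)$ gives $|r(T)|<\ell$.*

Introduce the switch function $s_P(t)=n\cdot i\,(x_P(T)-x_P(t))$. The first variation of $|r(T)|^2/2$ is $-\ell\omega\int_0^Ts_P\,\delta u\,dt$. By (∗), $u=\operatorname{sgn}s_P$ almost everywhere on $\{s_P\ne0\}$. With $\psi=\theta_P-\arg n$, we have $\dot s_P=\gamma\sin\psi$. Therefore

$$
\gamma\cos\psi+\omega|s_P|\equiv\gamma\kappa,\qquad \kappa=\cos\psi(T).
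$$

If $\kappa=-1$, the pursuer goes straight.

Let $|\kappa|<1$. The zeros of $s_P$ are simple, and $u$ changes sign at each interior zero. Between consecutive zeros, $\psi$ sweeps the arc $\{\cos\psi\le\kappa\}$ from end to end. Suppose there are at least two switches, and let $t_1$ be the next to last. Then $p(t_1)=p(T)$, and $p(t_1-\varepsilon)=p(t_1+\varepsilon)$ for small $\varepsilon$. Delete the interval $[t_1-\varepsilon,t_1+\varepsilon]$ from the control and append straight motion of duration $2\varepsilon$. The terminal heading is unchanged, and $x_P(T)$ moves by

$$
D=\gamma\int_{t_1-\varepsilon}^{t_1+\varepsilon}\big(p(t_1)-p(t)\big)\,dt .
$$

Here $|D|=O(\varepsilon^2)$ and $n\cdot D\ge c\varepsilon^2$ for some $c>0$. Hence $|\ell n-D|<\ell$, contrary to (∗).

Let $\kappa=1$. Before the first zero of $s_P$, the control is constant. After it, the path consists of straight pieces in the direction $n$ and full circles. Suppose there is a circle. Move it to the end of the path, insert straight motion of duration $\varepsilon$ before it, and omit its last $\varepsilon$ units of time. The terminal heading changes by $\omega\varepsilon$. The terminal position moves by a vector $D$ with $|D|=O(\varepsilon^2)$ and $n\cdot D\ge c\varepsilon^3$. This again contradicts (∗), so the path is a turn followed by a straight segment. ∎

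A simpler formula holds when $\cos\theta\le\gamma$. This condition says that the evader is not overtaking the pursuer along the pursuer's heading.

Let $\alpha,\beta\in[0,\pi]$ be the angles that $n$ makes with $e$ and $p$. Denote by $F(z,n)$ the minimum of $n\cdot r(t)$ when both players steer to $n$. By Lemma 3.1, it is attained at the first $t\in[0,\alpha]$ with

$$
\cos(\alpha-t)\ge\gamma\cos\big((\beta-\omega t)_+\big).
$$

With this $t$ and $\bar t=\min(t,\beta/\omega)$,

$$
F(z,n)=n\cdot r+\sin\alpha-\sin(\alpha-t)-\frac\gamma\omega\big(\sin\beta-\sin(\beta-\omega\bar t)\big)-\gamma(t-\bar t).
$$

Steering to $n$ ensures $J\ge F(z,n)$, so $V\ge\max_nF$ at every state. Also $\max_nF\ge0$, because $F=n\cdot r$ when $n\cdot q\ge0$.

**Lemma 4.4** *Assume (D), $\cos\theta\le\gamma$ and $\max_nF(z,n)\le\ell<|r|$. Then for each $a$ there is an $a$-plan of level $\ell$ in which the pursuer steers to a fixed direction.*

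*Proof.* By (4), $z\in\mathcal K_\ell$. Let $N$ be the closed half-circle $\{n:n\cdot q(0)\le0\}$. Since $-p\cdot q=\gamma-\cos\theta\ge0$ at time zero, the direction $-p(0)$ is not interior to $N$. Hence the pursuer's control $u^n$ that steers to $n$ can be chosen to depend continuously on $n\in N$ in $L^1$.

Suppose that $\rho_a(z;u^n)>\ell$ for all $n\in N$. By Lemma 4.2(b), the map $n\mapsto r(t^*)/|r(t^*)|$ sends $N$ into itself. We check that it is continuous, taking $a=+1$.

If $q(t^*)\ne0$, then (3) gives $\dot L\le-|q|$ near $t^*$. Also $r\cdot q<0$ before $t^*$. So $t^*$ depends continuously on the control.

If $q(t^*)=0$, then $\gamma=1$. Let $n_k\to n$, and let the corresponding times $t_k^*\le2\pi$ converge to $\hat t$. Then $\hat t\ge t^*$. As in Lemma 4.2, the lifted angle $\theta$ of the limiting motion is nondecreasing and equals $2\pi$ at $t^*$. By passage to the limit, it is at most $2\pi$ on $[0,\hat t]$. Hence $q=0$ on $[t^*,\hat t]$, and $r(\hat t)=r(t^*)$.

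The map therefore has a fixed point $n$. By Lemma 4.2(b), some motion of the evader keeps $n\cdot r\ge\rho_a(z;u^n)>\ell$ forever against $u^n$. Steering to $n$ does at least as well, so $F(z,n)>\ell$. This contradiction shows that $\rho_a(z;u^n)\le\ell$ for some $n$, and Lemma 4.2(a) applies. ∎

**Theorem 4.2** *Assume (D). At every state,*

$$
V(z)=\max_{a=\pm1}\ \inf_{u\in\mathcal U_1}\rho_a(z;u). \tag{10}
$$

*If $\cos\theta\le\gamma$, and in particular at every state when the speeds are equal, then*

$$
V(z)=\max_{|n|=1}F(z,n). \tag{11}
$$

*Proof.* The right side of (10) lies between $V(z)$ and $|r|$. For $V(z)<\ell<|r|$, it is at most $\ell$ by Lemma 4.3 if $\gamma<1$, and by Lemma 4.4 if $\gamma=1$. Here we use that a plan lasts at most $2\pi$. This proves (10).

We already know that $V\ge\max_nF$. For $\max_nF<\ell<|r|$, Lemmas 4.4 and 4.1 give $V\le\ell$. This proves (11). ∎

Thus the barrier is a level set of an explicit function, and no separate rule for discarding redundant surfaces is needed. For identical cars,

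$$
F=n\cdot r-(\alpha-\sin\alpha-\beta+\sin\beta)_+ .
$$

The primary surfaces of [15] correspond to maximizers with $\alpha=\beta$. The two families of tributaries correspond to $\alpha>\beta$, with turns in the same or in opposite senses.

### 4.4 Other pursuers

Formula (8) does not require the pursuer to be a car. Let its internal state $\zeta(t)$ be an arbitrary $1$-Lipschitz curve with a given initial point in a metric space, and let $\dot x_P=w(\zeta)\in\mathbb C$.

**Proposition 4.2** *Suppose that $|w|\le1$ and that $\arccos(n\cdot w(\cdot))$ is $1$-Lipschitz for every $n$. Then (8) holds, with the infimum in $\rho_a$ taken over all motions of this pursuer.*

*Proof.* The hypothesis is exactly what the proof of Lemma 3.1 uses. We still have $e\cdot q>0$ for $q\ne0$. Almost everywhere,

$$
|\nu\cdot\dot w|\le\sqrt{1-(\nu\cdot w)^2}=\tau\cdot e,
$$

which gives Lemma 3.2. Strategy (5) becomes $\zeta(t)=G(\varphi(t))$, and this curve is $1$-Lipschitz. The proofs of Lemmas 3.3, 4.1 and 4.2(a), and of (8), are now unchanged. ∎

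One example is a point mass with speed at most $\gamma<1$ and acceleration at most $\sqrt{1-\gamma^2}$. Another is a car that satisfies (D) and moves in three-dimensional space, when only horizontal separation counts.

## 5 Optimal controls on the barrier

We return to the model (1) and assume (D). Let $z\in\mathcal W_\ell$ with $|r|>\ell$. Lemmas 4.3 and 4.4 provide plans of level exactly $\ell$, with controls $u_{-1},u_{+1}\in\mathcal U_1$.

**Proposition 5.1** *At such a state, neither maneuver $S_a^\ell$ is safe. The pursuer ensures $J\le\ell$ by using, until $\varphi$ reaches an end of $I$, the control*

$$
u(t)=a\,u_a(|\varphi(t)|)\,v(t),\qquad a=\operatorname{sgn}\varphi(t). \tag{12}
$$

*If $z\in\mathcal B_\ell$, the evader ensures $J\ge\ell$ as follows. It makes a hard turn that attains the maximum in (8), and when $r\cdot q$ first vanishes it steers to the direction that $r$ has at that instant. These two strategies are optimal.*

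*Proof.* Along a plan, $e\cdot r<\ell$ before capture. Otherwise the collision course would give $e\cdot q\le0$, contrary to (2). So $S_a^\ell$ is still turning when the $a$-plan captures it.

Formula (12) is the derivative of (5), so Lemma 4.1 applies. The evader's guarantee was established in the proof of Theorem 4.1, and $V=\ell$ on $\mathcal B_\ell$. ∎

The multiplier of $v$ in (12) takes values in $\{-1,0,+1\}$ and has at most three jumps as a function of $\varphi$. The pursuer therefore copies, mirrors or ignores the evader's steering, according to the evader's current heading. It needs no measurement of position after the initial instant.

## 6 Evaders that are not dominant

We first show that an excess of lateral acceleration, however small, makes feints useful against a slower pursuer.

**Theorem 6.1** *Let $\gamma<1<\gamma\omega$. There is a state $z$ with $\rho_{-1}(z)=\rho_{+1}(z)=0$ and $V(z)>0$. For every $\ell<V(z)$, the evader can escape from $z$, although neither $S_{-1}^\ell$ nor $S_{+1}^\ell$ is safe.*

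*Proof.* We work where $\tau\cdot p>0$ and use the angle $\xi=\theta_E-\chi$. Put

$$
A(\xi)=\sqrt{\gamma^2-\sin^2\xi},\qquad k(\xi)=\frac{\cos\xi-\omega A}{\cos\xi-A},\qquad j(\xi)=\frac{\omega A}{\cos\xi-A}.
$$

Then $|q|=\cos\xi-A$. For $v=a$, equations (3) give

$$
a\dot\chi=k(\xi)+j(\xi)(1-au),\qquad \dot\xi=a-\dot\chi .
$$

Define $\xi_0\in(0,\pi/2)$ by

$$
\sin^2\xi_0=\frac{\gamma^2\omega^2-1}{\omega^2-1}<\gamma^2 .
$$

Since $\cos^2\xi-\omega^2A^2=(\omega^2-1)(\sin^2\xi-\sin^2\xi_0)$, we have $k(\xi_0)=0$ and $\kappa=k'(\xi_0)>0$. Also $j(\xi_0)>0$. Let $q_0$ be the value of $|q|$ at $\xi_0$.

For small $\varepsilon>0$, start from

$$
\xi=\xi_0-\varepsilon/2,\qquad m=0,\qquad L=q_0\varepsilon .
$$

All constants below are independent of $\varepsilon$ and of the controls. On $[0,2\varepsilon]$ we have $|\dot\xi|\le K$ for some $K\ge1$, together with $m=O(\varepsilon^2)$ and $\dot L=-q_0+O(\varepsilon)$. So $L$ has a unique zero $t^*=\varepsilon+O(\varepsilon^2)$ there, and the least range on this interval is $|m(t^*)|$.

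*The turn $v\equiv-1$ can be hit.* The control $u=-1-k/j$ keeps $\dot\chi=0$. It is admissible, because $\xi$ decreases and $k$ remains small and negative. Thus $m\equiv0$ and $r(t^*)=0$.

*The turn $v\equiv+1$ can be hit.* For $u\equiv1$ we have $\dot\chi=\kappa(t-\varepsilon/2)+O(\varepsilon^2)$, and so

$$
m(t^*)=\kappa q_0\int_0^\varepsilon(\varepsilon-t)\Big(t-\frac\varepsilon2\Big)dt+O(\varepsilon^4)=-\frac{\kappa q_0\varepsilon^3}{12}+O(\varepsilon^4)<0 .
$$

For $u\equiv0$ we have $\dot\chi>0$, and so $m(t^*)>0$. Some intermediate constant control gives $r(t^*)=0$.

On both collision paths, $e(t)\cdot r(t)=-\int_t^{t^*}e(t)\cdot q(s)\,ds\le0$. Hence neither maneuver $S_a^\ell$ ends its turn before the collision.

*A feint escapes.* Put $\mu=1/(16K)$. The evader uses $v=+1$ until $t_1=(1-\mu)\varepsilon$. Note that $\mu\varepsilon/2\le t^*-t_1\le2\mu\varepsilon$.

If $\chi(t_1)-\chi(0)\ge\varepsilon/8$, it continues this turn until $t^*$. Since $\dot\chi\ge-C\varepsilon$ and $L$ decreases,

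$$
m(t^*)=\int_0^{t^*}L(\dot\chi+C\varepsilon)\,dt-O(\varepsilon^3)\ge L(t_1)\frac\varepsilon8-O(\varepsilon^3)\ge c\varepsilon^2 .
$$

Otherwise, $\xi(t_1)-\xi_0\ge5\varepsilon/16$. Whatever the players do, we then have $\xi-\xi_0\ge3\varepsilon/16$ and $k\ge\kappa\varepsilon/8$ on $[t_1,t^*]$. The evader chooses $a$ with $am(t_1)\ge0$ and uses $v=a$. This gives

$$
am(t^*)\ge\frac{\kappa\varepsilon}8\int_{t_1}^{t^*}L\,dt\ge c\varepsilon^3 .
$$

In both cases the evader goes straight after $t^*$. Since $e\cdot q\ge1-\gamma$, we have $e\cdot r\ge c\varepsilon$ for all $t\ge2\varepsilon$. Hence $V(z)\ge c\varepsilon^3>0$. ∎

**Corollary 6.1** *Formula (8) holds at every state if and only if (D) holds.*

*Proof.* By Theorems 4.1 and 6.1, only the cases $\gamma>1$ and $\gamma=1<\omega$ remain. Where $r\cdot q\ge0$, the right side of (8) equals $R=|r|$. We find such states with $V<R$.

If $\gamma>1$, the pursuer steers to $r/R$. At time $R/\gamma$ the range is at most $R/\gamma+O(1)$, which is less than $R$ for large $R$.

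If $\gamma=1<\omega$, take $p=e$, $n=ie$ and $r=Rn$. The pursuer steers to $n$. By time $\pi/2$ it has advanced along $n$ by $1/\omega+(\pi/2)(1-1/\omega)>1$, while the evader has advanced by at most $1$. The transverse component of $r$ is at most $\pi$ in absolute value. Again $V<R$ for large $R$. ∎

For a strictly slower pursuer, feints matter only when the capture radius is not too large.

**Theorem 6.2** *For every $\gamma<1$ there is $\ell_0(\gamma)$ with the following property. Let $\omega>0$ be arbitrary and $\ell\ge\ell_0(\gamma)$. At every state, either one of $S_{-1}^\ell$, $S_{+1}^\ell$ is safe, or the pursuer can force $|r|\le\ell$ in finite time.*

*Proof.* Fix $\eta\in(0,\pi/14)$ with $\delta=\cos7\eta-\gamma>0$. Below, "large" depends only on $\gamma$.

Suppose that $|r(0)|>\ell$ and that neither maneuver is safe. For each $a$, some control $u_a$ brings $|r|$ to $\ell$ against $S_a^\ell$, for the first time at $T_a$. Write $r(T_a)=\ell n_a$. Before $T_a$ the evader is still turning, so $e\ne r/|r|$.

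Let $\lambda_a(t)\in(0,2\pi)$ be the angle from $e$ to $r$ in the sense $a$, extended to $T_a$ by continuity. The direction of $r$ rotates at a rate of at most $2/\ell$, so $\dot\lambda_a\le-1+2/\ell$. For large $\ell$, it follows that $T_a\le7$ and $|r(0)|\le\ell+14$, and that $n_a$ is within the angle $\eta$ of $n_0=r(0)/|r(0)|$.

Put $\alpha_a=T_a+\lambda_a(T_a)$. This is the angle from $e(0)$ to $n_a$ in the sense $a$, and

$$
\alpha_a\ge T_a,\qquad |\alpha_a-\lambda_a(0)|\le\eta,\qquad \lambda_{-1}(0)+\lambda_{+1}(0)=2\pi .
$$

Define $s_a=\min\{T_a,(\alpha_a-\pi+\eta)_+\}$. The pursuer acts in two phases.

*First phase.* It uses the heading map (5), built from $u_{-1}$ and $u_{+1}$, until $\varphi$ reaches an end $as_a$ of $[-s_{-1},s_{+1}]$. Identity (6) applies, since its derivation did not use a collision course. If some $s_a=0$, this phase is empty and we put $D_1=0$.

Otherwise, both $\alpha_a$ exceed $\pi-\eta$. Then $|\lambda_a(0)-\pi|<2\eta$ and $s_a<4\eta$. During the phase, $e$ stays within $6\eta$ of $-n_0$. Therefore $n\cdot q\le-\delta$ for $n\in\{n_{-1},n_0,n_{+1}\}$.

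If the phase lasts until $t=15/\delta$, then at that time $|r|^2\le(\ell-1)^2+(30/\delta)^2<\ell^2$ for large $\ell$, and capture has occurred. If it ends at $t_1\le15/\delta$, then by (6)

$$
r(t_1)=\Gamma(as_a)+D_1,\qquad |D_1|\le2(t_1-s_a),\qquad -n_a\cdot D_1\ge\delta(t_1-s_a).
$$

Hence $|D_1|^2\le(60/\delta^2)(-n_a\cdot D_1)$.

*Second phase.* The pursuer plays the rest of $u_a$, of duration $T=T_a-s_a$, regardless of $v$. Count time $s$ from the start of this phase, and let $e^\circ(s)$ be the heading that the evader would have under $v\equiv a$. At the end,

$$
r=\ell n_a+D_1+D_2,\qquad D_2=\int_0^T(e-e^\circ)\,ds .
$$

If $T>0$, then $\alpha=\alpha_a-s_a$ lies in $[T,\pi-\eta]$. At time $s$, the actual heading lags behind $e^\circ$ by an angle $2h$ with $0\le h\le s$. Since $h\le\alpha-s+h\le\pi-\eta$,

$$
-n_a\cdot(e-e^\circ)=2\sin(\alpha-s+h)\sin h\ge2\sin\eta\,\sin^2h=\frac{\sin\eta}2\,|e-e^\circ|^2 .
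$$

The Cauchy–Schwarz inequality gives $|D_2|^2\le(2\pi/\sin\eta)(-n_a\cdot D_2)$.

For $\ell\ge\max\{60/\delta^2,\,2\pi/\sin\eta\}$, the two estimates give

$$
|D_1+D_2|^2\le2|D_1|^2+2|D_2|^2\le-2\ell\,n_a\cdot(D_1+D_2).
$$

This is equivalent to $|r|\le\ell$. ∎

## 7 Conclusions

We have solved the game of kind for two cars, for every capture radius, whenever the evader has at least the pursuer's speed and lateral acceleration. Two hard turns decide the outcome. The barrier is a level set of the explicit function (10), which takes the simpler form (11) outside overtaking geometries. The pursuer's strategy holds the barrier against all measurable controls, so no separate analysis of dispersal or universal lines is required.

Dominance is exactly the condition under which the two-turn formula holds at all states. When a slower pursuer has the greater lateral acceleration, testing only the hard turns overestimates the capture set for small capture radii. For large radii the two-turn test is correct again.

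Two questions are not settled here. One is the full barrier for $\gamma<1<\gamma\omega$ and $\ell<\ell_0(\gamma)$, including whether one reversal of the turn always suffices. The other is the optimal time of capture inside the capture set.
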